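# Two Actions Suffice: Off-Policy Learning with a Misspecified Gaussian Model in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian direct methods for off-policy learning are optimal when their prior is correct. We determine when they stay within a constant factor of optimal under a wrong prior. We consider linear-Gaussian bandits with arbitrarily correlated actions, non-adaptive logs, and any estimator that is affine in the logged rewards. Let $\rho$ be the ratio of the greedy policy's Bayesian suboptimality to the optimal one, in the worst case over known per-action reward offsets. Let $\rho_2$ be the same ratio over two-action subproblems. We prove that $\rho_2\le\rho\le(12\rho_2)^4$ for every number of actions, dimension and sample size. The ratio is finite exactly when every estimated reward gap has smaller variance than the true gap. For estimators with the correct mean, we obtain the optimal constant. For example, multiplying the prior covariance by $\lambda>0$ costs a worst-case factor of exactly $(1+|\lambda-1|)/(1-|\lambda-1|)$ if $\lambda<2$, and an unbounded factor otherwise. The general upper bound extends to rewards with sub-Gaussian noise and score. It gives a constant-factor guarantee for the structured direct method under non-linear, conditionally Gaussian hierarchies, provided that the latent parameter is well estimated and the modeling errors satisfy explicit bounds.

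## 1 INTRODUCTION

In an off-policy contextual bandit, a learner receives a log of contexts, actions and rewards. Off-policy evaluation (OPE) estimates rewards from this log, and off-policy learning (OPL) selects a policy. When the number of actions $K$ is large, most actions have few observations. Aouali et al. (2025) address this with the structured direct method (sDM), which shares information through a hierarchical Gaussian prior and acts greedily. They measure performance by the Bayesian suboptimality (BSO), which the greedy policy minimizes when the model is correct.

They identify this correctness assumption as a key limitation, and leave open both a theory of misspecification and the treatment of non-linear hierarchies. Their experiments add a puzzle: estimators that do well in OPE can do poorly in OPL.

Large action spaces make these questions difficult. For any $\lambda\ne1$, the total variation distance between $\mathcal N(0,I_K)$ and $\mathcal N(0,\lambda I_K)$ tends to one as $K$ grows, so perturbation bounds become vacuous. Bounds through the largest estimation error are also inadequate, since the optimal BSO can be far smaller than that error. We instead compare a misspecified method directly with the Bayes-optimal policy on the same problem.

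**Contributions.** We assume non-adaptive logs and linear mean rewards, and study estimators that are affine in the rewards.

1. For Gaussian priors and rewards, an estimator is competitive on the whole action space if and only if it is competitive on every pair of actions, uniformly over offsets. The two ratios are polynomially equivalent, with no dependence on $K$ (Theorem 1).
2. For estimators with the correct mean, we find the best possible bound in terms of two pairwise indices (Theorem 2). This gives the exact worst-case price of a wrong prior scale, which diverges at a factor of two (Corollary 3).
3. We extend the general upper bound to sub-Gaussian noise and score (Theorem 4). We deduce that unmodified sDM competes with an oracle that knows the true non-linear hierarchy, under explicit conditions on the log and the modeling errors (Theorem 5).

**Related work.** The closest general result is that of Simchowitz et al. (2021), who bound the additive effect of a wrong prior by its total variation error. Singhvi et al. (2026) derive exact asymptotic Bayes regret in Gaussian bandits and examine a wrong prior variance by simulation. Azizzadenesheli et al. (2023) study selection among i.i.d. actions with an unknown prior, and approximate the reward rather than the suboptimality. We know of no earlier multiplicative characterization for correlated actions. Appendix A gives further references and credits the tools we use.

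## 2 BACKGROUND

For a vector $v$, write $v_{ab}=v_a-v_b$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. Matrix norms are operator norms. We write $Y\preceq_{\rm cx}Z$ if $\mathbb E g(Y)\le\mathbb E g(Z)$ for every convex $g$.

There are $K\ge2$ actions with parameters $\theta_*=(\theta_{*,a})_{a\in[K]}\in\mathbb R^{dK}$. Action $a$ has mean reward $\phi(x)^\top\theta_{*,a}$ in context $x$. The log is $S=(X_i,A_i,R_i)_{i\in[n]}$, and we call $(X_i,A_i)_{i\in[n]}$ the *design*. With $V(\pi;\theta_*)$ the value of a policy and $\pi_*$ the optimal policy,
$$\mathrm{BSO}(\hat\pi)=\mathbb E[V(\pi_*;\theta_*)-V(\hat\pi;\theta_*)],$$
where the expectation uses the **true** law of $(\theta_*,S)$.

The working model of sDM is $\psi\sim\mathcal N(\mu,\Sigma)$ and $\theta_a\mid\psi\sim\mathcal N(W_a\psi,\Sigma_a)$, with Gaussian reward noise of variance $\sigma^2$. We need its formulas only for a common isotropic $\Sigma_a$, normalized to $I_d$. Define
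$$G_a=\sigma^{-2}\sum_{i:A_i=a}\phi(X_i)\phi(X_i)^\top,\qquad B_a=\sigma^{-2}\sum_{i:A_i=a}R_i\phi(X_i),\qquad C_a=(I_d+G_a)^{-1}.$$
Then sDM is greedy for $\phi(x)^\top\hat\mu_a$, where
$$
\begin{aligned}
\bar\Sigma^{-1}&=\Sigma^{-1}+\sum_aW_a^\top(I_d-C_a)W_a,\\
\bar\mu&=\bar\Sigma\Big(\Sigma^{-1}\mu+\sum_aW_a^\top C_aB_a\Big),\qquad \hat\mu_a=C_a(W_a\bar\mu+B_a).
\end{aligned}\tag{1}
$$

## 3 MISSPECIFIED DM

### 3.1 True Model and Estimators

We condition on the design throughout. It is arbitrary, and may leave most actions unobserved. Given the design, the true model is
$$\theta_*\sim\mathcal N(f,\Gamma),\qquad R_i\mid\theta_*\sim\mathcal N\big(\phi(X_i)^\top\theta_{*,A_i},\sigma_i^2\big)\ \text{ independently},\tag{2}$$
with $\Gamma\succ0$ and $\sigma_i>0$. Section 5 relaxes both distributions.

Fix a context $x$ with $\phi(x)\ne0$. Let $r_a=\phi(x)^\top\theta_{*,a}$, and let $m=\mathbb E[r\mid S]$ be the true posterior mean. An *estimator* is any $\hat r\in\mathbb R^K$ that is affine in $(R_i)$, with coefficients that may depend on the design. It is *centered* if $\mathbb E\hat r=\mathbb Er$.

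This class contains least squares, ridge regression, and every direct method (DM) based on a Gaussian posterior mean, with or without a pessimistic penalty. In particular, it contains sDM with arbitrary hyperparameters.

### 3.2 OPL and OPE Metrics

**Competitive ratio.** Let $o\in\mathbb R^K$ be known offsets, such as action costs, and put $h(v)=\max_a(o_a+v_a)$. The greedy action $\hat a$ maximizes $o_a+\hat r_a$, with ties broken in a fixed order. Its loss, and the smallest loss of any learner, are
$$L_o(\hat r)=\mathbb E[h(r)-(o+r)_{\hat a}],\qquad L_o^*=L_o(m)=\mathbb Eh(r)-\mathbb Eh(m)>0.$$
Define
$$\rho=\sup_o\,L_o(\hat r)/L_o^*.$$
The BSO is the average of $L_0$ over contexts and designs. A uniform bound on $\rho$ therefore bounds the ratio of the learner's BSO to the optimal BSO.

Let $\rho_2$ be the largest value of the same ratio when the choice is restricted to two actions. The log and the estimator are unchanged.

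**Pairwise OPE metrics.** For $a\ne b$, taking moments over both the prior and the noise in (2), let
$$
\begin{aligned}
P_{ab}&=\operatorname{Var}(r_{ab}-m_{ab}),& M_{ab}&=\operatorname{Var}(r_{ab}-\hat r_{ab}),\\
D_{ab}&=\operatorname{Var}(r_{ab})-\operatorname{Var}(\hat r_{ab}),& \delta_{ab}&=\mathbb E[\hat r_{ab}-r_{ab}].
\end{aligned}
$$
The Bayesian mean squared error (BMSE) of the estimated gap is $M_{ab}+\delta_{ab}^2$. Its optimal value is $P_{ab}$, and $M_{ab}\ge P_{ab}>0$. We call $D_{ab}$ the *variance deficit*. For $\hat r=m$, we have $D=M=P$ and $\delta=0$.

When all deficits are positive, define
$$J_1=\max_{a\ne b}\frac{D_{ab}+M_{ab}}{P_{ab}},\qquad J_2=\max_{a\ne b}\frac{D_{ab}+M_{ab}}{D_{ab}},\qquad \beta=\max_{a\ne b}\frac{|\delta_{ab}|}{\sqrt{D_{ab}}}.$$
Too much shrinkage makes $J_1$ large, and too little makes $J_2$ large.

## 4 LINEAR-GAUSSIAN CASE

All proofs are in Appendix B.

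### 4.1 Theoretical Results

**Theorem 1 (Two Actions Suffice).** *Assume (2). If some $D_{ab}\le0$, then $\rho=\rho_2=\infty$. Otherwise,*
$$\max\Big\{\frac{J_1}{4},\frac{J_2}{4},\frac{e^{\beta^2/2}}{8}\Big\}\le\rho_2\le\rho\le9J_1J_2(1+\beta^2)^{3/2}e^{\beta^2/2}.$$
*In both cases, $\rho_2\le\rho\le(12\rho_2)^4$.*

The number of actions, their correlations and the logging policy affect these bounds only through the first two moments of pairs. The theorem also shows what OPE accuracy misses. A small BMSE does not force the variance deficit to be positive.

For centered estimators the constant can be found exactly. Put $w=\hat r-m$ and consider, for each pair, the polynomial
$$Q_{ab}(z)=P_{ab}z^2-2\operatorname{Cov}(m_{ab},w_{ab})z-\operatorname{Var}(w_{ab}).\tag{3}$$
Its roots are $\alpha_{ab}\ge0$ and $-\gamma_{ab}\le0$. Let $\alpha=\max\alpha_{ab}$ and $\gamma=\max\gamma_{ab}$. Both vanish for the Bayes estimator.

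**Theorem 2 (Exact Constant).** *Assume (2), and let $\hat r$ be centered with all $D_{ab}>0$. Then $\alpha<1$ and*
$$\rho\le\frac{1+\gamma}{1-\alpha}\le J_1J_2\le16\rho_2^2.$$
*For every $\alpha\in(0,1)$ and $\gamma>0$, the first bound equals the supremum of $\rho$ over instances with these indices. The exponent $2$ in the last bound cannot be lowered.*

**Remark.** The proofs only need $r$ to be affine in $\theta_*$ and $P_{ab}>0$. The index $a$ can therefore range over a finite class of policies. The results then cover selection by importance weighting, including its self-normalized and marginalized versions (Saito and Joachims, 2022).

### 4.2 Applications

**Wrong prior scale.** The next result also covers a wrong noise level, since dividing all noise variances by $\lambda$ gives the same estimator.

**Corollary 3 (Threshold at Two).** *Assume (2), and let $\hat r$ be the posterior mean computed with the prior $\mathcal N(f,\lambda\Gamma)$. The supremum of $\rho$ over all instances is*
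$$\frac{1+|\lambda-1|}{1-|\lambda-1|}\quad\text{if }0<\lambda<2,\qquad\text{and}\qquad\infty\quad\text{if }\lambda\ge2.$$
*For $\lambda>2$, there are instances with $K\to\infty$ on which $L_0(\hat r)$ has order $\sqrt{\log K}$ while $L_0^*=o(\sqrt{\log K})$. On every instance, the BMSE of each reward and each gap is at most $(1+\lambda)^2/(4\lambda)$ times the optimal one.*

A 10% error in scale thus raises the BSO by at most a factor of $11/9$, whatever $K$, $n$ and the design. At $\lambda=2$, evaluation loses at most a factor of $9/8$, while learning can lose an unbounded factor.

**Least squares.** If $\mathbb E[\hat r\mid\theta_*]=r$, then $D_{ab}=-M_{ab}<0$, so $\rho=\infty$.

**Pessimism.** Let $\hat r_a=m_a-zs_a$, where $z\ge0$ and $s_a$ is the posterior standard deviation. Then $J_1=J_2=2$ and $\beta=z\max|s_a-s_b|/\sqrt{P_{ab}}$. Theorem 1 gives
$$\log\rho=\beta^2/2+\mathcal O(\log(2+\beta)).$$
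When one action is much better known than another, $\beta$ is close to $z$. The price of pessimism is then exponential in the squared confidence multiplier.

**Recalibration.** Replace any estimator $\hat r$ by $\mathbb E[r\mid\hat r]$, computed under the true model. The new estimator is centered. Its deficit equals its error variance, which is at most the original $M_{ab}$. By Theorem 2, its ratio is at most $4\max M_{ab}/P_{ab}$. After recalibration, pairwise OPE accuracy therefore transfers to OPL.

## 5 BEYOND THE LINEAR-GAUSSIAN CASE

### 5.1 Likelihood Misspecification

**Assumption 1 (Noise and score).** Given $\theta_*$, the rewards are independent. Reward $R_i$ has density $p_i(\cdot\mid u_i)$ with respect to a fixed measure, where $u_i=\phi(X_i)^\top\theta_{*,A_i}$. The density is positive and continuously differentiable in $u$. For some $\kappa_0\ge1$ and all $u$, a variable $R\sim p_i(\cdot\mid u)$ satisfies
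$$R-u\preceq_{\rm cx}\mathcal N(0,\sigma_i^2),\qquad\partial_u\log p_i(R\mid u)\preceq_{\rm cx}\mathcal N(0,\kappa_0/\sigma_i^2).$$

Gaussian rewards satisfy this with $\kappa_0=1$. The two comparisons hold with suitable constants whenever the noise and the score are centered and uniformly sub-Gaussian. Indeed, a centered $Y$ with $\mathbb P(|Y|>t)\le2e^{-t^2/2}$ for all $t\ge0$ satisfies $Y\preceq_{\rm cx}\mathcal N(0,c)$ for a universal $c$ (van Handel, 2025, Theorem 1.1).

**Theorem 4 (Misspecified Likelihood).** *Let $\theta_*\sim\mathcal N(f,\Gamma)$ and let Assumption 1 hold. Compute $D,J_1,J_2,\beta$ in the Gaussian model (2), and suppose all $D_{ab}>0$. Then the competitive ratio under the true reward law satisfies*
$$\rho\le9\kappa_0J_1J_2(1+\beta^2)^{3/2}e^{\beta^2/2}\le18\kappa_0J_1J_2e^{\beta^2}.$$

The benchmark here knows the true likelihood, and its posterior mean is generally non-linear.

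### 5.2 Non-Linear Hierarchies

Let $\psi_*$ have any distribution on any space. The design may depend on $\psi_*$. Given $\psi_*$ and the design, let
$$\theta_*\sim\mathcal N\big((f_a(\psi_*))_{a\in[K]},\,\Gamma(\psi_*)\big),$$
for arbitrary measurable maps $f_a$ and $\Gamma$. The learner knows none of these and runs (1).

Two quantities can be computed from the design:
$$\chi=\max_a\|C_a\|\,\|C_a^{-1}\|,\qquad\eta=\max_a\|W_a\bar\Sigma W_a^\top\|.$$
The first measures anisotropy within an action, and equals one when $d=1$. The second measures the remaining uncertainty about sDM's latent parameter. To measure non-linearity, define
$$\psi^\circ=\arg\min_\psi\Big\{\|\psi-\mu\|^2_{\Sigma^{-1}}+\sum_a\|f_a-W_a\psi\|^2_{I_d-C_a}\Big\},\qquad\Delta=\max_a\|f_a-W_a\psi^\circ\|_{C_a}.$$

**Theorem 5 (sDM under a Wrong Hierarchy).** *Let Assumption 1 hold with $\sigma_i=\sigma$. Condition on $\psi_*$ and the design, and suppose that:*

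- **(H1)** *$I\preceq\Gamma\preceq\kappa I$, and the $d\times d$ blocks of $\Gamma$ satisfy $\|\Gamma_{a,b}-c_a\mathbb 1\{a=b\}I_d\|\le\omega$ for some numbers $c_a\in[1,\kappa]$.*
- **(H2)** *$\sqrt\chi\,(\omega+\kappa\sqrt\eta)\le1/20$.*

*Then, for every context and all offsets, sDM satisfies*
$$L_o(\hat r)\le132\,\kappa_0\,\kappa\,e^{4\Delta^2}L_o^*,$$
*where $L_o^*$ is the loss of the oracle that knows $\psi_*$, the true hierarchy and the reward law.*

The oracle's average loss is at most the optimal BSO. Hence, on any event of $\psi_*$ and the design where these constants are uniform, sDM's contribution to the BSO is at most the same multiple of the optimal BSO.

The modeling errors are not summed over actions. Every action may have a wrong mean and a wrong variance at once.

For an example, group the actions into clusters with one $d$-dimensional latent effect each, and let $\omega=0$. Suppose each cluster contains $k_0$ actions with $G_a\succeq I_d$. Then (1) gives $\eta\le2/k_0$, so (H2) holds once $k_0\ge800\kappa^2\chi$. Any number of further actions may be unobserved.

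Exponential dependence on $\Delta^2$ is necessary for every learner. Take two unlogged actions with $d=1$, $\phi=1$, $W_a=0$, $\Gamma=I$ and $f=\pm(\Delta,-\Delta)$. The oracle loses $\mathbb E[\mathcal N(-2\Delta,2)_+]\le e^{-\Delta^2}$. Any learner loses at least $\Delta$ for one of the two signs.

**Technical Challenges.** The optimal loss is a difference of two expected maxima that can nearly cancel, so estimating each maximum up to constants is not enough. We instead extend the line from the Bayes estimator through $\hat r$ until some gap becomes as variable as the true gap. Gaussian comparison controls that endpoint with no loss, and convexity controls the line. Bias needs a further step, because Gaussian comparison requires equal means. We realize the bias as the conditional mean of a centered Gaussian on a tail event, which produces the sharp factor $e^{\beta^2/2}$.

## 6 CONCLUSION

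In linear-Gaussian bandits, the robustness of an affine estimator is decided by pairs of actions. This yields sharp prices for misspecification and a guarantee for sDM outside its working model.

The theory does not cover adaptive logging, non-linear estimators or logistic rewards. The lower bounds are worst cases over offsets or instances, so a particular problem may be easier. We do not claim that the exponent $4$ in Theorem 1 is optimal.

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

- **Appendix A** discusses further related work.
- **Appendix B** contains the proofs. Theorem 4 comes first because it includes the upper bound of Theorem 1.

## A EXTENDED RELATED WORK

**Misspecification and selection.** Kveton et al. (2021) bound the sensitivity of Thompson sampling to a wrong Gaussian prior. Coey and Hung (2022) and Chen (2023) give additive regret bounds for empirical Bayes selection of many units. Mahdian et al. (2022) approximate the minimax regret of noisy selection within a constant. Xiao et al. (2021) rule out frequentist instance optimality in offline bandits, and Petrik et al. (2023) show that lower confidence bounds can be a poor choice for Bayesian regret.

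Shrinkage as a remedy for the optimizer's curse is studied by Smith and Winkler (2006). Our deficit condition quantifies how much shrinkage is needed. Squared-error bounds like the one in Corollary 3 are classical (Cleveland, 1971). Aouali (2026) traces a gap between OPE and OPL to optimization difficulty, whereas the gap found here persists under exact optimization.

**The covariance bound for sDM.** We do not use the bound $\mathrm{BSO}\le2\sqrt d\,\mathbb E\|\phi(X)\|_{\hat\Sigma_{\pi_*(X)}}$ of Aouali et al. (2025), where $\hat\Sigma_a$ is the posterior covariance. As printed there, it needs a factor that grows with $K$. With $d=1$, $\phi=1$, independent standard normal parameters and no data, its left side is asymptotic to $\sqrt{2\log K}$ and its right side is $2$.

**Tools.** The surrogate in B.2 is a variant of the SPO+ loss of Elmachtoub and Grigas (2022), with a different anchor action and step size. Lemma 7 uses the score identity behind the inequality of Van Trees (1968). The integration over thresholds in B.3 is the mixture representation of Bregman losses (Schervish, 1989; Ehm et al., 2016).

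## B PROOFS

### B.1 Preliminaries

Fix the offsets and write $F=\mathbb Eh(r)$. We use the Sudakov–Fernique inequality with equal means (Vitale, 2000; Chatterjee, 2005).

**(SF)** *If $Y$ and $Z$ are Gaussian vectors with $\mathbb EY=\mathbb EZ$ and $\operatorname{Var}(Y_{ab})\le\operatorname{Var}(Z_{ab})$ for all pairs, then $\mathbb Eh(Y)\le\mathbb Eh(Z)$.*

We also use that convex order passes from independent coordinates to the vector they form. This follows by replacing one coordinate at a time.

**Lemma 6 (Extrapolation).** *Let $v,z\in\mathbb R^K$ and $T>1$. If $a$ maximizes $o+z$, then*
$$(o+v)_a\ge\frac{Th(z)-h(v+T(z-v))}{T-1}.$$

*Proof.* We have $h(v+T(z-v))\ge T(o+z)_a-(T-1)(o+v)_a$ and $(o+z)_a=h(z)$. ∎

**Lemma 7 (Gaussian benchmark).** *Let $\theta_*\sim\mathcal N(f,\Gamma)$ and let Assumption 1 hold. Let $m'$ be the posterior mean of $r$ in model (2) with noise variances $\sigma_i^2/\kappa_0$. Then $\mathbb Eh(m)\le\mathbb Eh(m')$.*

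*Proof.* Write $u_i=\Phi_i^\top\theta_*$, and set
$$s=\sum_i\Phi_i\,\partial_u\log p_i(R_i\mid u_i),\qquad\Lambda=\kappa_0\sum_i\sigma_i^{-2}\Phi_i\Phi_i^\top.$$
The gradient in $\theta_*$ of the joint density equals that density times $s-\Gamma^{-1}(\theta_*-f)$. This is integrable by Assumption 1. For almost every reward vector, the density and its gradient are therefore both integrable in $\theta_*$, so the gradient integrates to zero. Thus $\mathbb E[s-\Gamma^{-1}(\theta_*-f)\mid S]=0$, and
$$\mathbb E[\theta_*\mid S]=\mathbb E\big[f+(\Gamma^{-1}+\Lambda)^{-1}\big(\Lambda(\theta_*-f)+s\big)\,\big|\,S\big].$$
Inside any convex function, Jensen's inequality lets us remove the conditional expectation on the right. Conditionally on $\theta_*$, convex order then lets us replace $s$ by an independent $\mathcal N(0,\Lambda)$ vector. Neither step decreases the expectation. The resulting vector has the law of the posterior mean of $\theta_*$ in the stated Gaussian model. ∎

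### B.2 Proof of Theorem 4

Write $\hat r=y+\delta+\xi$, where $\delta=\mathbb E[\hat r-r]$, $y=\mathbb E[\hat r\mid\theta_*]-\delta$, and $\xi$ is linear in the reward noise. Let $\xi'$ be the same linear function of independent $\mathcal N(0,\sigma_i^2)$ variables, independent of $\theta_*$. The vectors $r$ and $y$ are jointly Gaussian with equal means, and
$$2\operatorname{Cov}(r_{ab},r_{ab}-y_{ab})=D_{ab}+M_{ab},\qquad\operatorname{Var}(y_{ab}+\xi'_{ab}-r_{ab})=M_{ab}.\tag{4}$$
Put $\tau=\sqrt{1+\beta^2}$. Since $J_2>1$, we can define $T>1$ by $T/(T-1)=\tau^2J_2$.

**Step 1: a convex surrogate.** Let $a'$ maximize $o+y$, so that $a'$ depends only on $\theta_*$. Define
$$\Psi(v)=h(r)+\frac{h(r+T(y+v-r))-T(o+y+v)_{a'}}{T-1}.$$
This function is convex in $v$. By Lemma 6 and $h(y+v)\ge(o+y+v)_{a'}$, it is at least the realized loss of acting greedily for $y+v$. In particular, $\Psi\ge0$. Conditioning on $\theta_*$ and using convex order gives
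$$L_o(\hat r)\le\mathbb E\Psi(\delta+\xi)\le\mathbb E\Psi(\delta+\xi').$$

**Step 2: replacing bias by noise.** Let $Z$ be an independent standard normal variable. Choose $z_0$ with $\mathbb E[Z\mid Z>z_0]=\tau$, so that $z_0<\tau$. Non-negativity of $\Psi$ and Jensen's inequality on $\{Z>z_0\}$ give
$$\mathbb E\Psi(\delta Z/\tau+\xi')\ge\mathbb P(Z>\tau)\,\mathbb E\Psi(\delta+\xi').$$
Since $\tau\ge1$, the standard Gaussian tail bound gives
$$\mathbb P(Z>\tau)^{-1}\le\sqrt{2\pi}\,(\tau+1/\tau)e^{\tau^2/2}\le9\tau e^{\beta^2/2}.$$

**Step 3: comparison with the true rewards.** The vector $r+T(y+\delta Z/\tau+\xi'-r)$ is Gaussian with mean $\mathbb Er$. By (4), its gap variances are
$$\operatorname{Var}(r_{ab})-T(D_{ab}+M_{ab})+T^2(M_{ab}+\delta_{ab}^2/\tau^2).$$
These are at most $\operatorname{Var}(r_{ab})$, because
$$M_{ab}+\frac{\delta_{ab}^2}{\tau^2}\le M_{ab}+D_{ab}-\frac{D_{ab}}{\tau^2}\le(D_{ab}+M_{ab})\Big(1-\frac1{\tau^2J_2}\Big)=\frac{D_{ab}+M_{ab}}T.$$
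Also, $\delta Z/\tau+\xi'$ is centered and independent of $a'$. Thus (SF) gives
$$\mathbb E\Psi(\delta Z/\tau+\xi')\le F+\frac{F-T\,\mathbb Eh(y)}{T-1}=\tau^2J_2\big(F-\mathbb Eh(y)\big).$$

**Step 4: comparison with the optimal loss.** Let $t=1/(\kappa_0J_1)\in(0,1)$. By (4), the gap variances of $(1-t)r+ty$ are at least
$$\operatorname{Var}(r_{ab})-t(D_{ab}+M_{ab})\ge\operatorname{Var}(r_{ab})-P_{ab}/\kappa_0\ge\operatorname{Var}(m'_{ab}).$$
The last inequality uses $(\Gamma^{-1}+\kappa_0G)^{-1}\succeq(\Gamma^{-1}+G)^{-1}/\kappa_0$ for $G\succeq0$. Lemma 7, (SF) and convexity now give
$$\mathbb Eh(m)\le\mathbb Eh(m')\le\mathbb Eh((1-t)r+ty)\le(1-t)F+t\,\mathbb Eh(y).$$
Hence $F-\mathbb Eh(y)\le\kappa_0J_1L_o^*$.

Combining the four steps proves the first bound. The second follows from $(1+u)^{3/2}\le2e^{u/2}$ for $u\ge0$. ∎

### B.3 Proof of Theorem 1

The upper bound is Theorem 4 with $\kappa_0=1$. To see that $\rho_2\le\rho$, send all but two offsets to $-\infty$. Both losses converge by dominated convergence, since the realized loss of an estimator is at most $2\max_a|\hat r_a-r_a|$.

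For the lower bounds, fix a pair and drop its subscripts from $P,M,D,\delta$. Let $Y=r_{ab}-\mathbb Er_{ab}$ and $\hat Y=\hat r_{ab}-\mathbb Er_{ab}$. If $o_b-o_a=u+\mathbb Er_{ab}$, the realized loss is $|Y-u|$ when $u$ lies between $Y$ and $\hat Y$, and zero otherwise. Ties affect only a null set of $u$.

By Taylor's formula, the integral of this loss against $t^2e^{tu}\,du$ is
$$e^{tY}-e^{t\hat Y}\big(1+t(Y-\hat Y)\big).$$
We have $\mathbb E\hat Y=\delta$, $\operatorname{Var}\hat Y=\operatorname{Var}Y-D$ and $\operatorname{Cov}(Y-\hat Y,\hat Y)=(D-M)/2$. Gaussian tilting shows that the expectation of the last display is $e^{t^2\operatorname{Var}(Y)/2}N(t)$, where
$$N(t)=1-e^{-z}(1+z)+e^{-z}\,\frac{t^2M}{2},\qquad z=\frac{t^2D}{2}-t\delta.$$
For the Bayes estimator, $N(t)=1-e^{-t^2P/2}$. Integrating the inequality that defines $\rho_2$ therefore gives, for every $t\ne0$,
$$\rho_2\ge\frac{N(t)}{1-e^{-t^2P/2}}\ge\frac{N(t)}{\min\{1,t^2P/2\}}.\tag{5}$$
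Note that $1-e^{-z}(1+z)\ge0$ for all real $z$.

If $D\le0$, let $|t|\to\infty$ with $t\delta\ge0$. Then $z\le0$ and $N(t)\ge t^2M/2\to\infty$. Hence $\rho_2=\infty$.

If $D>0$, the equation $z=1$ has one root $t$ of each sign. At either root, $N(t)\ge(1+t^2M/2)/4$. We apply (5) three times.

- At a root with $t\delta\le0$, we have $1\ge t^2D/2$. Thus $\rho_2\ge(D+M)/(4P)$.
- At a root with $t\delta\ge0$, we have $t^2/2\ge1/D$. Thus $\rho_2\ge(D+M)/(4D)$.
- If $\delta^2/D\ge4$, take $t=\delta/D$. Then $z=-\delta^2/(2D)\le-2$, so $\rho_2\ge e^{\delta^2/(2D)}$. Otherwise, $\rho_2\ge1>e^{\delta^2/(2D)}/8$.

Maximizing over pairs proves the lower bound. Finally,
$$\rho\le18J_1J_2e^{\beta^2}\le18\cdot16\cdot64\,\rho_2^4\le(12\rho_2)^4.\qquad∎$$

### B.4 Proof of Theorem 2

**Upper bound.** The function $H(t)=\mathbb Eh(m+tw)$ is convex, and $L_o^*=F-H(0)$. Since $\hat a$ depends only on $S$, we have $\mathbb Er_{\hat a}=\mathbb Em_{\hat a}$. Lemma 6 with $v=m$ and $z=\hat r$ gives
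$$L_o(\hat r)\le F-H(1)+\frac{H(T)-H(1)}{T-1}\qquad\text{for all }T>1.\tag{6}$$
For $\gamma'>0$, convexity gives $(1+\gamma')H(0)\le H(1)+\gamma'H(-1/\gamma')$. Consequently,
$$H(-1/\gamma')\le F\quad\Longrightarrow\quad F-H(1)\le(1+\gamma')L_o^*.\tag{7}$$

By (3),
$$\operatorname{Var}(r_{ab})-\operatorname{Var}(m_{ab}+w_{ab}/z)=Q_{ab}(z)/z^2.$$
In particular $Q_{ab}(1)=D_{ab}>0$, so $\alpha<1$. Since $w$ is centered, (SF) gives $H(1/z)\le F$ whenever $z>\alpha$ or $z<-\gamma$.

Take $\alpha'\in(\alpha,1)$ and $\gamma'>\gamma$. Using (6) with $T=1/\alpha'$, and then (7),
$$L_o(\hat r)\le\frac{F-H(1)}{1-\alpha'}\le\frac{1+\gamma'}{1-\alpha'}L_o^*.$$
Let $\alpha'\downarrow\alpha$ and $\gamma'\downarrow\gamma$.

**Comparison with pairs.** Factoring (3), and using that $r-m$ is independent of $S$, gives
$$D_{ab}=P_{ab}(1-\alpha_{ab})(1+\gamma_{ab}),\qquad M_{ab}=P_{ab}+\operatorname{Var}(w_{ab})=P_{ab}(1+\alpha_{ab}\gamma_{ab}).$$
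Hence $D_{ab}+M_{ab}=P_{ab}(2+\gamma_{ab}-\alpha_{ab})\ge P_{ab}(1+\gamma_{ab})$. It follows that $J_1\ge1+\gamma$ and $J_2\ge1/(1-\alpha)$. Theorem 1 gives $J_1J_2\le16\rho_2^2$.

**A family of instances.** Take $d=1$, $\phi=1$, and two groups of $k$ independent actions. Put $\ell=\sqrt{2\log k}$. In group $j$, let $r_a\sim\mathcal N(u_j\ell,\tau_j^2)$. Observe each action once with noise variance $\tau_j^2(q^{-2}-1)$, where $q\in(0,1)$. Then $m_a$ has standard deviation $q\tau_j$. For $\hat q_j>0$, set
$$\hat r_a=u_j\ell+\frac{\hat q_j}{q}(m_a-u_j\ell).$$
Within a group, $\hat r$ and $m$ rank the actions identically. The maximum of $k$ independent standard normals, divided by $\ell$, tends to one in $L^1$. So, if $\hat\jmath$ uniquely maximizes $u_j+\hat q_j\tau_j$, then as $k\to\infty$,
$$
\begin{aligned}
L_0(\hat r)/\ell&\to\max_j(u_j+\tau_j)-(u_{\hat\jmath}+q\tau_{\hat\jmath}),\\
L_0^*/\ell&\to\max_j(u_j+\tau_j)-\max_j(u_j+q\tau_j).
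\end{aligned}\tag{8}
$$

**Sharpness of the constant.** Choose
$$\hat q_1=q-\gamma(1-q),\quad\hat q_2=q+\alpha(1-q),\quad u_j=-\tau_j,\quad\tau_1=1<\tau_2<\frac{1+\gamma}{1-\alpha}.$$
The standard deviation of $m_a+w_a/z$ is $|q+(\hat q_j-q)/z|\,\tau_j$. For $q$ close to one, $\hat q_1>0$, and this standard deviation is at most $\tau_j$ at both $z=\alpha$ and $z=-\gamma$. Equality holds in group 2 at $z=\alpha$ and in group 1 at $z=-\gamma$. By independence, the indices of the instance are exactly $\alpha$ and $\gamma$.

Here $\hat\jmath=2$, so (8) gives $L_0(\hat r)/L_0^*\to\tau_2$. Let $\tau_2$ increase to $(1+\gamma)/(1-\alpha)$.

**Sharpness of the exponent.** In the same family, take $1+\gamma=1/(1-\alpha)=c>1$. For every pair and every $k$,
$$\alpha_{ab}\gamma_{ab}=\frac{\operatorname{Var}(w_{ab})}{P_{ab}}\le\max\{\alpha,\gamma\}^2\,\frac{1-q}{1+q}.$$
As $q\to1$, the smaller of $\alpha_{ab}$ and $\gamma_{ab}$ therefore tends to zero uniformly. The upper bound, applied to each pair separately, gives $\rho_2\le(1+o(1))c$. Meanwhile $\rho$ can be made arbitrarily close to $c^2$. Since $c$ is arbitrary, no smaller exponent is possible. ∎

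### B.5 Proof of Corollary 3

**Upper bound.** Whiten the prior and diagonalize the information matrix of the log. The coordinates are then independent and standard normal, and each is observed with some precision $g\ge0$. The posterior mean of such a coordinate has variance $g/(1+g)$. Passing from $m$ to $m+tw$ multiplies it by
$$1+\frac{t(\lambda-1)}{1+\lambda g}.$$
Let $0<\lambda<2$ with $\lambda\ne1$, and put $t_0=\lambda/(2(\lambda-1))$. At $t_0$, the multiplier is positive and at most $1+1/(2g+1)$. The resulting variance is at most $4g(1+g)/(2g+1)^2\le1$. So (SF) gives $H(t_0)\le F$.

If $1<\lambda<2$, then $t_0>1$. The multipliers at $t=1$ exceed one, so $H(1)\ge H(0)$. By (6),
$$L_o(\hat r)\le\frac{t_0}{t_0-1}L_o^*=\frac{\lambda}{2-\lambda}L_o^*.$$

If $\lambda<1$, take $T=1/(1-\lambda)$. The multipliers at $T$ lie between zero and those at $1$, so $H(T)\le H(1)$. By (6), and (7) with $\gamma'=-1/t_0$,
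$$L_o(\hat r)\le F-H(1)\le\frac{2-\lambda}{\lambda}L_o^*.$$
The case $\lambda=1$ is immediate.

**Lower bound.** In the family of B.4, let $q^2=g/(1+g)$. The misspecified posterior mean has
$$\hat q_1=\hat q_2=\hat q=q\,\frac{\lambda(1+g)}{1+\lambda g},\qquad\frac{1-\hat q}{1-q}\to\frac{2-\lambda}{\lambda}\quad\text{as }g\to\infty.$$
Take $u_1=0$, $\tau_1=1$, and $\tau_2$ arbitrarily small. We apply (8).

- If $\lambda<1$, then $\hat q<q$. With $u_2$ just above $\hat q$, the ratio approaches $(1-\hat q)/(1-q)$.
- If $1<\lambda\le2$, then $q<\hat q<1$. With $u_2$ just below $\hat q$, the ratio approaches $(1-q)/(1-\hat q)$.
- If $\lambda>2$, then $\hat q>1$ for large $g$. Fix $u_2\in(1,\hat q)$ and a small $\tau_2$. Then $L_0(\hat r)/\ell$ has a positive limit and $L_0^*/\ell\to0$.

Letting $g\to\infty$ in the first two cases gives the stated suprema.

**Evaluation.** In each coordinate, the ratio of the BMSE to its optimal value is
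$$\frac{(1+g)(1+\lambda^2g)}{(1+\lambda g)^2}=1+\frac{g(1-\lambda)^2}{(1+\lambda g)^2}\le\frac{(1+\lambda)^2}{4\lambda}.$$
The coordinate errors are independent and centered, so this bound holds for every linear functional. ∎

### B.6 Proof of Theorem 5

We verify the conditions of Theorem 4, so all moments below use Gaussian noise of variance $\sigma^2$. Rescaling the offsets lets us assume that $\phi=\phi(x)$ has unit norm. Let $\varepsilon=\sqrt\chi(\omega+\kappa\sqrt\eta)\le1/20$.

**Error decomposition.** Put $\vartheta_a=\theta_{*,a}-f_a$ and $\xi_a=B_a-G_a\theta_{*,a}$. The vectors $\xi_a\sim\mathcal N(0,G_a)$ are independent of each other and of $\vartheta$. Let $C=\operatorname{diag}(C_a)$, and let $W$ stack the matrices $W_a$. Since $C_aG_a=I_d-C_a$, equation (1) and the normal equations for $\psi^\circ$ give
$$\bar\mu=\psi^\circ+\zeta,\qquad\zeta=\bar\Sigma W^\top\big((I-C)\vartheta+C\xi\big).$$
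The vector in parentheses has covariance at most $\kappa(I-C)^2+C(I-C)\preceq\kappa(I-C)$. Since $W^\top(I-C)W\preceq\bar\Sigma^{-1}$, we get $\operatorname{Cov}(\zeta)\preceq\kappa\bar\Sigma$.

Let $v_a=C_a\phi$ and $p_a=\phi^\top C_a\phi$. Then $\|v_a\|^2\le p_a$ and $\|v_a\|\le\sqrt\chi\,p_a$. By (1), $\hat r_a-r_a=\delta_a+z_a-e_a$, where
$$\delta_a=v_a^\top(W_a\psi^\circ-f_a),\qquad z_a=v_a^\top W_a\zeta,\qquad e_a=v_a^\top(\vartheta_a-\xi_a).$$
Moreover, $|\delta_a|\le\Delta\sqrt{p_a}$, $\operatorname{Var}(z_a)\le\kappa\eta\|v_a\|^2$ and $\operatorname{Var}(r_a)\le\kappa$.

**Covariance with the true gap.** For any actions $a,b$, possibly equal, (H1) and Cauchy–Schwarz give
$$\big|\operatorname{Cov}(r_a,e_b-z_b)-c_ap_a\mathbb 1\{a=b\}\big|\le(\omega+\kappa\sqrt\eta)\|v_b\|\le\varepsilon p_b.$$
Now fix $a\ne b$ and set $s=c_ap_a+c_bp_b$, so that $p_a+p_b\le s\le\kappa(p_a+p_b)$. Expanding $D_{ab}+M_{ab}=2\operatorname{Cov}(r_{ab},e_{ab}-z_{ab})$ into four terms gives
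$$1.8\,s\le D_{ab}+M_{ab}\le2.2\,s.$$

**Error variance.** Since $v_a^\top(c_aI_d+G_a)v_a\le c_ap_a$, we have
$$\operatorname{Var}(e_{ab})\le s+\omega(\|v_a\|+\|v_b\|)^2\le1.1\,s,\qquad\operatorname{Var}(z_{ab})\le2\kappa\eta s\le s/200.$$
Therefore $M_{ab}\le(\sqrt{1.1}+\sqrt{1/200})^2s\le1.26\,s$, and $D_{ab}\ge0.54\,s>0$.

**Conclusion.** Since $\Gamma\succeq I$, the Gaussian posterior covariance satisfies $(\Gamma^{-1}+\operatorname{diag}(G_a))^{-1}\succeq C$. Hence $P_{ab}\ge p_a+p_b\ge s/\kappa$. Also $\delta_{ab}^2\le2\Delta^2s$. These estimates hold for every pair, so
$$J_1\le2.2\kappa,\qquad J_2\le1+\frac{1.26}{0.54}=\frac{10}{3},\qquad\beta^2\le4\Delta^2.$$
Theorem 4, applied conditionally on $\psi_*$ and the design, gives $\rho\le132\,\kappa_0\kappa\,e^{4\Delta^2}$. ∎
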